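\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}
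\DeclareMathOperator{\rank}{rank}

\title{Hyperspectral Registration and Fusion under Arbitrary Band-wise Homeomorphisms: A Critical-Point Threshold for Generic Band-limited Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent methods fuse a hyperspectral image (HSI) with a multispectral image (MSI) while giving every band its own spatial transformation. This raises two questions: (a) how general can the transformations be before the solution stops being unique, and (b) how much accuracy do they cost? We study generic periodic band-limited scenes of spectral rank $L\ge2$ with $P\ge25L^2$ pixels. Each band is blurred by a known invertible filter and then warped by an \emph{arbitrary} unknown homeomorphism. The spectral dictionary and the response of the $h$-band MSI are unknown. For (a), with noiseless bands observed on the whole domain, the deciding quantity is the number $J_i$ of critical points of band $i$. The scene is locally unique if and only if all $J_i\ge L$ and
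\[
\textstyle\sum_i(\min\{J_i,P-2\}-L)\ge(L-h)(P-L).
\]
It is globally unique and Lipschitz stable if $L\ge4$, all $J_i>L$, and the inequality survives the removal of one band with more than $2L^2$ critical points. Below the threshold, arbitrarily small smooth warps already destroy uniqueness. Variants of the count cover batch alignment without an MSI and fusion with an unknown blur. For large stationary Gaussian scenes with $H$ bands and $L\ge4$, the threshold is $L-h=\min\{\kappa,1\}H$ up to one band, where $\kappa$ is the number of critical points per pixel. For (b), under the global condition and for $C^\beta$ warps with $\beta\ge2$, the local minimax rate from $m\times m$ noisy samples is $m^{-(\beta+1)/(\beta+2)}$.
\end{abstract}

\section{Introduction}
An HSI records tens to hundreds of narrow spectral bands and pays for them with spatial detail. The usual remedy is to fuse it with a sharper MSI of the same scene. Fusion relies on the fact that the bands span a space of low dimension, and this fact is only visible once the bands are aligned.

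Yang, Bai and Lu \cite{YBL} therefore brought batch image alignment into the fusion problem. Their RAF model applies a separate transformation $\tau_i$ to each observed band. It asks that the transformed bands be the degraded version of a cube of low spectral rank, related to the MSI by an unknown spectral map, and it regards digital images as band-limited functions. Its convergence theorem is local and presupposes a strongly unique minimum. Whether the constraints determine the scene is left open.

The transformations in \cite{YBL} have a few parameters each. Distortions caused by relief, platform jitter or turbulence do not, so it matters how far the model can be pushed. A free warp contributes two unknown functions for each observed one. One might then expect that low rank can always be reached in many wrong ways, and that the answer is decided by whatever penalty is placed on the warps.

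We show that this expectation is false for band-limited scenes with enough bands. A homeomorphism can move the peaks, pits and passes of an image, but it cannot change their heights. A textured band-limited image has a number of such critical points proportional to its number of pixels. Their heights are samples of the image at unknown positions, which themselves depend on the image. We prove that each height nevertheless counts as one full equation, up to an explicit cap per band, and that nothing else in the data adds to the count.

Our contributions, all for generic periodic band-limited scenes that are warped after blurring, are as follows:
\begin{itemize}
\item We give a necessary and sufficient condition for local uniqueness under arbitrary band-wise homeomorphisms, with unknown dictionary and spectral response. It can be checked by counting the local extrema of the observed bands. For spectral rank at least four, essentially one more band gives global uniqueness (Theorem \ref{main}). The theorem includes batch alignment without an MSI. Under the count for that case, the blur may be unknown too if the MSI has at least two bands (Corollary \ref{blind}).
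\item Under the global condition, with an MSI and a known blur, we prove an error bound whose constant does not depend on the warps (Theorem \ref{stab}). We also determine the local minimax rate for smooth warps and noisy samples (Theorem \ref{rate}).
\item For large stationary Gaussian scenes of rank at least four, we locate the threshold to within one band (Theorem \ref{gauss}). For a flat spectrum, every such rank up to $h+0.84(H-1)$ is recoverable.
\end{itemize}
The exact results assume that the warped bands are known on the whole domain, and the sampling result concerns a detector grid that is refined while the scene stays fixed. We do not give a polynomial-time algorithm.

Section \ref{rel} reviews earlier work, and Section \ref{form} sets up the problem. Section \ref{res} states the main results, Section \ref{ex} evaluates the threshold on random scenes, and Section \ref{con} concludes. All proofs are in the Appendix.

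\section{Related work}\label{rel}
\subsection{Image registration}
RASL \cite{RASL} aligns a batch of images by seeking parametric transformations that make it low-rank. Haase \textit{et al.} \cite{HHL} extended this approach to regularized dense deformations. That critical values are unchanged by a deformation of the domain is classical. It underlies the invariant image representation of Sundaramoorthi \textit{et al.} \cite{ART}, the natural pseudodistance \cite{DF} and the stability of persistence diagrams \cite{CEH}.

Several inverse problems are close to ours. Davis \cite{Davis} showed that a univariate polynomial whose critical points are real and simple is determined by its sequence of critical values, up to an affine change of variable. The persistent homology transform recovers a shape from the diagrams of its height functions \cite{TMB}. Curry \textit{et al.} \cite{CMT} proved versions for finitely many known directions, and for the distribution of diagrams over all directions. In our problem the directions are the rows of the dictionary, and they are both finitely many and unknown. Unlabeled principal component analysis \cite{UPCA} recovers a generic low-rank matrix whose columns have been permuted separately. A permutation keeps all pixel values, whereas a homeomorphism does not reveal which values were taken at pixels.

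\subsection{HSI-MSI fusion}
For registered pairs, recoverability is known under CP \cite{CP}, Tucker \cite{Tucker} and block-term \cite{LL1} models. These results rest on low spatial rank. Like several of them, our theorems hold for almost every scene in the model, but we place no restriction on spatial rank.

\subsection{Registration-fusion method}
Zhou \textit{et al.} \cite{Zhou} estimate a nonrigid deformation between the two images before fusing them. Zhao \textit{et al.} \cite{Gram} avoid registration by matching Gram matrices. Song \textit{et al.} \cite{Song} proved recoverability for unregistered pairs. Their guarantee for the MSI region allows sampled images of different regions, and it assumes low-rank abundance maps and a known spectral response. In these works the HSI bands are aligned with each other, so the spectral subspace can be read from the HSI. Band-wise warps, as in \cite{YBL}, destroy that subspace. We know of no earlier recovery guarantee for fusion under nonparametric band-wise warps.

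\section{Problem formulation}\label{form}
\subsection{Preliminary}
Vectors and matrices are bold, cubes are calligraphic, and sets are hollow. Let $\T=(\mathbb R/2\pi\mathbb Z)^2$, $n=2N+1$ and $P=n^2$. We identify an $n\times n$ image with its band-limited interpolant. Images then form the $P$-dimensional space $\V$ of real trigonometric polynomials on $\T$ with frequencies in $\{-N,\dots,N\}^2$. A cube is a tuple $\X=(x_1,\dots,x_H)\in\V^H$, with norm $\|\X\|=\max_i\|x_i\|_\infty$.

\begin{defn}
A point $u\in\T$ is a critical point of $x$ if $\nabla x(u)=0$, and $x(u)$ is then a critical value. The set of critical values is denoted by $\cv(x)$. The function $x$ is Morse if its Hessian is invertible at every critical point.
\end{defn}

\subsection{Problem formulation}
The scene $\X^0$ has spectral rank $L$, and the MSI $\bz^0$ consists of $h$ linearly independent, unknown combinations of its bands. After a change of basis,
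\begin{equation}
x_i^0=\bd_i^\top\bc^0,\qquad \bc^0\in\V^L,\qquad \bz^0=(c_1^0,\dots,c_h^0),
\end{equation}
where the $\bd_i^\top$ are the rows of an unknown dictionary $\bD\in\mathbb R^{H\times L}$. The MSI misses $r:=L-h$ components.

Let $b$ be a blur whose Fourier multiplier equals one at the origin and vanishes at no frequency of $\V$. Write $x_i=b*x_i^0$, $\bc=b*\bc^0$ and $\bz=b*\bz^0$. The observed bands $y_i$ satisfy
\begin{equation}\label{model}
x_i=y_i\circ\tau_i,\qquad i=1,\dots,H,
\end{equation}
where the $\tau_i$ are unknown homeomorphisms of $\T$. This is the spatial constraint of \cite{YBL}, imposed on the continuous domain and with no restriction on the warps.

Except in Corollary \ref{blind}, $b$ is known. Then $\bz$ is known, and recovering $\X$ is the same as recovering $\X^0$. The candidates form the closed set
\begin{equation}
\M:=\{\X'\in\V^H:\ \dim\spn(z_1,\dots,z_h,x_1',\dots,x_H')\le L\}.
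\end{equation}
We allow $h=0$, which is batch alignment by a rank constraint alone.

\begin{defn}
A cube $\X'\in\M$ is consistent if $x_i'=y_i\circ\tau_i'$ for some homeomorphisms $\tau_i'$. For $h\ge1$, it is equivalent to $\X$ if $\X'=\X$. For $h=0$, it is equivalent to $\X$ if $\X'=\X\circ\gamma$, where $\gamma$ is a translation composed with one of the eight symmetries of the square. We call $\X$ recoverable if every consistent cube is equivalent to it, and locally recoverable if this holds in a neighborhood of $\X$.
\end{defn}

The warps themselves are never recoverable, because a flow along the level curves of $x_i$ leaves $x_i$ unchanged.

\subsection{Some fundamental assumptions}
The following assumptions hold throughout.
\begin{assumption}
$0\le h\le L\le H$, $L\ge2$ and $n\ge5L$.
\end{assumption}
\begin{assumption}\label{gen}
The pair $(\bc,\bD)$ is generic: the Fourier coefficients of $\bc$ and the entries of $\bD$ are algebraically independent over $\Q$. The same holds for $(\bc^0,\bD)$.
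\end{assumption}
For each fixed $b$, Assumption \ref{gen} holds almost surely whenever $(\bc^0,\bD)$ has a density, for instance one supported on nonnegative scenes. It concerns the true scene only. Candidates and warps need not be generic.

\section{Recovery from critical values}\label{res}
\subsection{The recovery threshold}
Each $x_i$ is Morse and has distinct critical values (Appendix A). Let $J_i$ be its number of critical points. Since $\T$ has Euler characteristic zero, $J_i$ is twice the number of local extrema of the observed band $y_i$. Define
\begin{equation}
k_i:=\min\{J_i,P-2\}-L,\qquad \Lambda:=(L-h)(P-L)-\nu,
\end{equation}
where $\nu=2$ if $h=0$ and $\nu=0$ otherwise.

\begin{theorem}\label{main}
\textbf{(a)} If $\min_ik_i<0$ or $\sum_ik_i<\Lambda$, then $\X$ is not locally recoverable. More precisely, there is a smooth curve $\X_t$ in $\M$ through $\X$, not equivalent to $\X$ for small $t\ne0$, such that $x_{t,i}\circ\tau_{t,i}=x_i$ for diffeomorphisms $\tau_{t,i}$ that tend to the identity in $C^\infty$.

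\textbf{(b)} If $\min_ik_i\ge0$ and $\sum_ik_i\ge\Lambda$, then $\X$ is locally recoverable.

\textbf{(c)} Suppose that $\min_ik_i\ge1$. Suppose also that either $L=h$, or $L\ge4$ and some band $i_0$ satisfies
\begin{equation}\label{glob}
J_{i_0}>2L^2,\qquad \sum_{i\ne i_0}k_i\ge\Lambda .
\end{equation}
Then every $\X'\in\M$ with $\cv(x_i)\subseteq\cv(x_i')$ for all $i$ is equivalent to $\X$. In particular, $\X$ is recoverable.
\end{theorem}
See Appendices B and C for the proof.

\begin{remark}
\textbf{a)} Each band spends $L$ critical values on its row of $\bD$. The rest are set against the $\Lambda$ parameters of the subspace that the MSI misses. The cap is $P-2$ because translating a band does not change its critical values.
\textbf{b)} Part (a) uses only small smooth warps, while parts (b) and (c) allow all homeomorphisms. So confining the warps to a $C^\infty$ neighborhood of the true ones, however small, does not lower the threshold.
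\end{remark}

The case $h=0$ also applies to non-aligned images with an uncertain degradation operator, which \cite{YBL} names as future work.

\begin{corollary}\label{blind}
Let $h\ge2$, and suppose that the hypothesis of Theorem \ref{main}(c) holds with $h$ replaced by $0$. Let $b'$ be any blur as in Section \ref{form}, and let $\X'\in\V^H$ satisfy $\dim\spn(\bz^0,\X')\le L$ and $b'*x_i'=y_i\circ\tau_i'$ for some homeomorphisms $\tau_i'$. Then $\X'=\X^0$.
\end{corollary}

\subsection{Error bound}
\begin{theorem}\label{stab}
Let $h\ge1$ and assume the hypothesis of Theorem \ref{main}(c). There is a constant $C$, depending on $(\bc,\bD)$, such that for all $\X'\in\M$,
\begin{equation}\label{lip}
\|\X'-\X\|\le C\max_i\ \inf_{\tau}\|x_i'\circ\tau-y_i\|_\infty,
\end{equation}
where the infimum runs over all homeomorphisms of $\T$.
\end{theorem}
Thus, if the bands are known up to a uniform error $\varepsilon$, every candidate that fits them to within $\varepsilon$ lies within $2C\varepsilon$ of the truth, however wild its warps are. Inequality (\ref{lip}) plays the role that an assumed restricted eigenvalue condition plays in \cite{YBL}. We have no explicit bound on $C$.

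\subsection{The optimal rate from noisy samples}
Now suppose that each $y_i$ is observed on the regular $m\times m$ grid of $\T$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$ fixed. Fix $\beta\ge2$ and $R\ge2$. Let $\mathbb W$ be the set of diffeomorphisms $\tau$ with $\|D\tau\|_{C^{\beta-1}}\le R$ and $\|(D\tau)^{-1}\|_\infty\le R$, in H\"older norms built on the operator norm. Put $\delta_m=m^{-(\beta+1)/(\beta+2)}$.

\begin{theorem}\label{rate}
Let $h\ge1$, assume the hypothesis of Theorem \ref{main}(c), and let $m\to\infty$.

\textbf{(a)} Some estimator that uses only $\bz$, $n$, $L$, $\beta$ and the samples has error $O_{\mathbb P}(\delta_m)$. This holds uniformly over warps in $\mathbb W$ and over true cubes in a neighborhood of $\X$ in $\M$.

\textbf{(b)} There is $c_0>0$ such that, for every neighborhood of $\X$ in $\M$ and all large $m$, every estimator has error at least $c_0\delta_m$ with probability at least $1/4$, for some cube in that neighborhood and some warps in $\mathbb W$.
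\end{theorem}
Theorems \ref{stab} and \ref{rate} are proved in Appendix D.

\begin{remark}
Although $\M$ has finite dimension, $\delta_m$ is slower than the parametric rate $m^{-1}$. It is faster than the rate $m^{-\beta/(\beta+1)}$ for estimating a $C^\beta$ image at a point, because a warped band gains one order of smoothness at its critical points.
\end{remark}

\section{The threshold on random scenes}\label{ex}
Let $S$ be positive, even and continuous on $[-\pi,\pi]^2\setminus\{0\}$, with $|\omega|^2S(\omega)$ bounded. Let $c_1,\dots,c_L$ be independent centered stationary Gaussian elements of $\V$ whose Fourier coefficient at $k\ne0$ has variance $S(2\pi k/n)/P$. The constant coefficient may have any positive variance. Here $S$ is the spectrum after blurring, and power laws $|\omega|^{-\alpha}$ with $0\le\alpha\le2$ are allowed.

Let $\mathbf g$ be the centered stationary Gaussian gradient field on $\mathbb R^2$ with spectral density $\omega\omega^\top S(\omega)/(2\pi)^2$ on $[-\pi,\pi]^2$. Its density of zeros is
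\begin{equation}\label{kappa}
\kappa:=\frac{\mathbb E|\det D\mathbf g(0)|}{2\pi\sqrt{\det\operatorname{Cov}\mathbf g(0)}} .
\end{equation}

\begin{theorem}\label{gauss}
Fix $L\ge4$, $h<L\le H$ and a dictionary with algebraically independent entries. As $n\to\infty$, the probability that $\X$ is recoverable tends to one if $L-h<\min\{\kappa,1\}(H-1)$, and to zero if $L-h>\min\{\kappa,1\}H$.
\end{theorem}
The proof is in Appendix E. We evaluate $\kappa$ in two cases, with $g_1,g_2,g_3$ independent standard normal variables.

\textit{1) Flat spectrum.} The moments of the uniform law on $[-\pi,\pi]^2$, followed by symmetrization in $g_2$ and $g_3$, give
\[
\kappa=\frac{\pi}{30}\,\mathbb E|7g_1^2-2g_2^2-5g_3^2|\ \ge\ \frac{7\pi}{60}\,\mathbb E|2g_1^2-g_2^2-g_3^2|=\frac{7\pi}{15\sqrt3}>0.84 .
\]
For $H=93$ and $h=4$, the band numbers of the Pavia experiments in \cite{YBL}, large scenes of this type are recoverable up to rank $81$ at least.

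\textit{2) Gaussian blur.} For $S(\omega)=e^{-w^2|\omega|^2}$ we get $\kappa=1/(\sqrt3\pi w^2)$, up to a truncation error that is exponentially small in $w^2$. A blur whose full width at half maximum is $s$ pixels therefore gives $\kappa\approx1.02/s^2$, about one critical point per low-resolution pixel. For $s=4$, $H=93$ and $h=4$, large scenes are recoverable at rank $9$ and not at rank $10$.

\section{Conclusion}\label{con}
For generic periodic band-limited scenes, low spectral rank can undo arbitrary band-wise homeomorphisms, even though the homeomorphisms cannot be identified. The number of critical points decides when this happens.

Our characterization of local recovery is exact. The global result needs a spare band and does not cover $h<L\le3$. Closing these gaps, bounding the constant in (\ref{lip}), and finding an efficient global algorithm remain open.

\appendix
\section*{Appendix}
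We first show that all complex critical points of a generic band are interchangeable. This is the uniform position method of Harris \cite{Harris,ACGH}, and it explains why only the number of real critical points matters. The global argument then uses an idea from rigidity theory \cite{Con}: a competitor of a generic configuration must match its measurements infinitesimally as well.

\section{Critical Points of a Generic Cube}
Put $\zeta_a=e^{\mathrm iu_a}$ for $a=1,2$. The complexification $\V_\C$ consists of Laurent polynomials on $\G=(\C^*)^2$. These are the sections of the ample bundle $\mathcal O(2N,2N)$ on $\mathbb S=\mathbb P^1\times\mathbb P^1$. In complex computations we use $\partial_a=\zeta_a\,\partial/\partial\zeta_a$ and $\nabla=(\partial_1,\partial_2)$, and critical points are taken in $\G$. They include the real ones. Note that $N\ge5$.

We identify a polynomial with its coefficients, and write $\td$ for transcendence degree over $\Q$. We use three standard facts.
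\begin{itemize}
\item In characteristic zero, the transcendence degree of a family of algebraic functions is the rank of their differentials, and derivations extend uniquely to algebraic extensions.
\item Any Laurent polynomial has finitely many critical values, and they are algebraic over its coefficients.
\item The monodromy group of a finite cover of complex varieties is its Galois group \cite{Harris}.
\end{itemize}

\begin{lemma}\label{pigeon}
Let $p_0,\dots,p_t$ be independent generic points of an irreducible variety $\mathbb Y$ over an algebraically closed field $\mathbb K\subset\C$. Let $q$ be a tuple of transcendence degree at most $t$ over $\mathbb K$. Then for some $j$, every polynomial over $\mathbb K(q)$ that vanishes at $p_j$ vanishes on $\mathbb Y$.
\end{lemma}
\begin{proof}
Otherwise $(p_0,\dots,p_t)$ has transcendence degree at most $t+(t+1)(\dim\mathbb Y-1)<(t+1)\dim\mathbb Y$ over $\mathbb K$.
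\end{proof}

Call $x\in\V_\C$ \emph{regular at infinity} if its four corner coefficients are nonzero and the four polynomials formed by its edge coefficients have simple roots. On a component of $\mathbb S\setminus\G$ with edge polynomial $p$, the sections $\partial_1x,\partial_2x$ restrict to $\pm Np$ and $\zeta p'$ in some order. So they have no common zero on $\mathbb S\setminus\G$. Every curve meets that boundary, so they have no common curve either. By B\'ezout's theorem, $x$ has $K:=8N^2$ critical points counted with multiplicity.

Call $x$ \emph{good} if, in addition, all its critical points are nondegenerate. A degenerate critical point at a given position imposes three conditions, and the position has two parameters. Hence good polynomials form a dense Zariski-open set defined over $\Q$, and every $x_i$ is good.

\begin{lemma}\label{noether}
If $x$ is good, the elements of $\V_\C$ that vanish at all $K$ critical points of $x$ form the plane $\spn(\partial_1x,\partial_2x)$.
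\end{lemma}
\begin{proof}
Let $\mathcal I$ be the ideal sheaf of the critical points. They form a transverse intersection, so the Koszul sequence
\[
0\to\mathcal O(-2N,-2N)\to\mathcal O^2\to\mathcal I(2N,2N)\to0
\]
is exact. By the K\"unneth formula, $\mathcal O(-2N,-2N)$ has $H^0=H^1=0$. Now take global sections.
\end{proof}

\begin{lemma}\label{mono}
Fix $\bD$ and let $\bc$ vary in $\V_\C^L$. The monodromy group of the critical points of $x_1,\dots,x_H$ is the full product $(S_K)^H$ of symmetric groups. Hence, for our generic pair, every such permutation is induced by a field automorphism that fixes $\bc$ and $\bD$.
\end{lemma}
\begin{proof}
Polynomials of total degree six interpolate any 3-jet at one point together with any 2-jet at another. After multiplication by $(\zeta_1\zeta_2)^{-3}$, this can be done in $\V_\C$ without using edge coefficients.

Fix a band $i$. The triples $(\bc,u,v)$ with $u\ne v$ and $\nabla x_i(u)=\nabla x_i(v)=0$ then form a vector bundle over an irreducible base. So the group is 2-transitive on the critical points of $x_i$.

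Put $s_a=\zeta_a-1$, and consider the affine space of polynomials whose 3-jet at $s=0$ is $s_1^2+s_2^3$. In this space the edge coefficients are free, and a degenerate critical point at any other given position still imposes three conditions. So a general member $x^\circ$ is regular at infinity, with one double and $K-2$ simple critical points. In $x^\circ-ts_2$ the double point splits into two points with $s_2\sim\pm\sqrt{t/3}$. They are exchanged when $t$ circles the origin.

Choose $\bc$ general subject to $\bd_i^\top\bc=x^\circ$. The other bands are then good, because the rows of $\bD$ are pairwise linearly independent. With $\bd_i^\top\ba=1$, the small loop $\bc-ts_2\ba$ induces a transposition in band $i$ and the identity in the other bands. By 2-transitivity, its conjugates generate the $i$th factor $S_K$.
\end{proof}

\begin{lemma}\label{single}
\textbf{(a)} Any $P-2$ of the $K$ critical values of $x_i$ are algebraically independent. In particular, they are distinct.

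\textbf{(b)} If $\bd'\in\C^L$ and $x'=\bd'^\top\bc$ shares $L+1$ critical values with $x_i$, then $x'=x_i$.
\end{lemma}
\begin{proof}
(a) At a nondegenerate critical point $u$, the differential of the critical value is the evaluation $\dot x\mapsto\dot x(u)$. By Lemma \ref{noether}, the $K$ evaluations have rank $P-2$. By Lemma \ref{mono}, any $P-2$ of them are linearly independent. The claim follows because $x_i$ is a generic point of $\V_\C$.

(b) Suppose that $\bd_i$ and $\bd'$ are linearly independent. The $L+1$ shared values are algebraically independent, and they are algebraic over $x_i$ and over $x'$. Hence $\td(x_i,x')\le2P-L-1$. We can solve for $\bc$ from $\bd_i,\bd',x_i,x'$ and $L-2$ of its components. This gives the contradiction
\[
LP+L=\td(\bc,\bd_i)\le2L+(L-2)P+(2P-L-1)=LP+L-1 .
\]
So $x'=tx_i$, and clearly $t\neq0$. Two shared values satisfy $\phi_1=t\phi_a$ and $\phi_2=t\phi_{a'}$, where $\phi_1,\dots,\phi_K$ are the critical values of $x_i$. Then $\phi_1\phi_{a'}=\phi_2\phi_a$. By (a) this forces $a=1$, so $t=1$.
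\end{proof}

\section{The Proof of Theorem \ref{main}(a) and (b)}
The first lemma is a special case of the stability of persistence \cite{CEH}.

\begin{lemma}\label{top}
Let $x$ be a Morse function on $\T$ whose values at distinct critical points differ by more than $2\varepsilon\ge0$. Let $x'\in\V$, and let $\|x'\circ\tau-x\|_\infty\le\varepsilon$ for a homeomorphism $\tau$. Then every $t\in\cv(x)$ lies within $\varepsilon$ of $\cv(x')$.
\end{lemma}
\begin{proof}
Otherwise $x'$ has no critical value in $[t-\eta,t+\eta]$ for some $\eta$ slightly larger than $\varepsilon$. With $A_s=\{x\le s\}$ and $B_s=\{x'\circ\tau\le s\}$, we have
\[
A_{t-\eta-\varepsilon}\subseteq B_{t-\eta}\subseteq A_{t-\eta+\varepsilon}\subseteq A_{t+\eta-\varepsilon}\subseteq B_{t+\eta}\subseteq A_{t+\eta+\varepsilon}.
\]
Number these sets $1,\dots,6$. The inclusions $1\to3$, $2\to5$ and $4\to6$ cross no critical value, so they are isomorphisms in homology. Hence so are $2\to3$ and $4\to5$, and therefore $3\to4$. But $3\to4$ attaches exactly one cell and changes the Euler characteristic.
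\end{proof}

With $\varepsilon=0$, we see that every consistent $\X'$ has $\cv(x_i)\subseteq\cv(x_i')$.

Let $\U=\spn(\bc)$, and let $\mathbf f_i$ consist of the last $r$ entries of $\bd_i$. Modulo $\spn(\bz)$, the set $\M$ is a variety of matrices of rank at most $r$. So it is a manifold near $\X$, with tangent space
\[
\mathbb L=\{(\dot x_i)_i:\ \dot x_i\in\mathbf f_i^\top\dot{\mathbf e}+\U\text{ for all $i$, for some }\dot{\mathbf e}\in\V^r\},\qquad\dim\mathbb L=r(P-L)+HL .
\]
Near $\X$, the real critical values of all bands define an analytic map $\Phi$ on $\M$. Its differential consists of the functionals $\dot{\X}\mapsto\dot x_i(u)$, where $u$ is a real critical point of $x_i$. When $h=0$, the two common translations lie in its kernel.

\begin{lemma}\label{rank}
If $\min_ik_i\ge0$ and $\sum_ik_i\ge\Lambda$, then $d\Phi$ has rank $\dim\mathbb L-\nu=\Lambda+HL$. This needs only $H\ge r$ in place of $H\ge L$.
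\end{lemma}
\begin{proof}
For a set $I$ of bands, let $\rho(I)$ be the rank on $\mathbb L_\C$ of the functionals at \emph{all complex} critical points of these bands. We claim that
\begin{equation}\label{rho}
\rho(I)=\begin{cases}|I|(P-2),&|I|\le r,\\ \Lambda+|I|L,&|I|>r.\end{cases}
\end{equation}
If $|I|\le r$, then $\mathbb L$ projects onto $\V^I$, and Lemma \ref{noether} gives the first line.

If $|I|>r$, the projection has dimension $r(P-L)+|I|L$. By Lemma \ref{noether}, a vector in it that is killed by all the functionals has $\dot x_i=t_{i1}\partial_1x_i+t_{i2}\partial_2x_i$. Any $r+1$ bands of $I$ satisfy a relation $\sum_iw_i\mathbf f_i=0$, unique up to scale, with all $w_i\ne0$. Hence $\sum_iw_i\dot x_i\in\U$. The $3L$ components of $\bc,\partial_1\bc,\partial_2\bc$ are linearly independent. Indeed, this holds when the $c_l$ are supported on disjoint triples of noncollinear frequencies, so it holds generically. Therefore
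\[
\textstyle\sum_iw_it_{ia}\bd_i=0,\qquad a=1,2 .
\]
If $h\ge1$, these $r+1\le L$ vectors $\bd_i$ are linearly independent, so all $t_{ia}=0$. If $h=0$, then $\bd_i=\mathbf f_i$, so $t_{ia}$ does not depend on $i$. In both cases the kernel has dimension $\nu$, which proves (\ref{rho}).

Now let $I$ be the set of bands with a real critical point whose functional occurs in a linear dependence among the rows of $d\Phi$. All such dependences involve only bands of $I$. Take $i\in I$ and such a point $u$. Its functional is a combination of the other real functionals of $I$. If $v$ is a nonreal critical point of $x_i$, Lemma \ref{mono} gives an automorphism that exchanges $u$ and $v$ and fixes all other critical points. So the functional of $v$ is such a combination too. Thus the real functionals of $I$ already have rank $\rho(I)$, and
\[
\rank d\Phi=\rho(I)+\sum_{i\notin I}J_i .
\]
If $|I|\le r$, this is at least $\sum_i(k_i+L)\ge\Lambda+HL$. If $|I|>r$, it is at least $\Lambda+HL$ because all $J_i\ge L$. The reverse inequality holds because the kernel has dimension at least $\nu$.
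\end{proof}

\begin{proof}[Proof of (a) and (b)]
The map $\Phi$ is algebraic and the scene is generic, so $d\Phi$ has constant rank near $\X$. The level set of $\Phi$ through $\X$ is therefore a manifold of dimension $\dim\ker d\Phi$.

Under the hypothesis of (b), this dimension is $\nu$. So the level set coincides near $\X$ with the equivalence class of $\X$. A consistent cube near $\X$ lies in the level set, by Lemma \ref{top} and because the critical values are distinct. This proves (b).

Under the hypothesis of (a), the dimension exceeds $\nu$. Indeed, if $\sum_ik_i<\Lambda$, then $\rank d\Phi\le\sum_i\min\{J_i,P-2\}<\Lambda+HL$. If $J_i<L$, some nonzero element of $\U$ vanishes at all real critical points of $x_i$. Placed in band $i$ alone, it gives a kernel vector that is not a common translation. So the level set contains a smooth curve $\X_t$ through $\X$ that is not tangent to the equivalence class.

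We construct the warps by Moser's homotopy method. Fix a band and drop its index. We need a smooth vector field $\mathbf w_t$ with
\[
\partial_tx_t+\nabla x_t\cdot\mathbf w_t=0 .
\]
Away from the critical points, take $\mathbf w_t=-(\partial_tx_t)\nabla x_t/|\nabla x_t|^2$. Near a critical point, $(\nabla x_t,t)$ is a coordinate system. The function $\partial_tx_t$ vanishes where $\nabla x_t=0$, because the critical values are constant. So Hadamard's lemma gives a smooth local solution. A partition of unity glues these solutions. The flow $\tau_t$ of $\mathbf w_t$ satisfies $x_t\circ\tau_t=x_0$.
\end{proof}

\section{The Proofs of Theorem \ref{main}(c) and Corollary \ref{blind}}
If $L=h$, every band of $\X'$ lies in $\U$, and Lemma \ref{single}(b) proves the claim. So assume $r\ge1$, $L\ge4$ and (\ref{glob}).

Write $\bd=\bd_{i_0}$ and $x=x_{i_0}$. Choose $J:=2L^2+1$ real critical points $u_1,\dots,u_J$ of $x$. With $\nabla\bc$ regarded as an $L\times2$ matrix, put
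\[
\phi_j=x(u_j),\qquad\bv_j=\bc(u_j),\qquad\bA_j=-\nabla\bc(u_j)\,[\nabla^2x(u_j)]^{-1}\,\nabla\bc(u_j)^\top .
\]
The pairs $(\bv_j,\bA_j)$ lie in the irreducible variety
\[
\mathbb Y=\C^L\times\{\bA=\bA^\top:\ \bA\bd=0,\ \rank\bA\le2\}.
\]

\begin{lemma}\label{jets}
The $J$ pairs $(\bv_j,\bA_j)$ are independent generic points of $\mathbb Y$ over $\overline{\Q(\bd)}$.
\end{lemma}
\begin{proof}
Consider the variety of all $\bc\in\V_\C^L$ together with $J$ distinct nondegenerate critical points of $\bd^\top\bc$. It is \'etale over $\V_\C^L$, and it is irreducible by Lemma \ref{mono}. Our tuple is a generic point of it. So it suffices to show that its map to $\mathbb Y^J$ is dominant.

Since $n\ge5L$ and $L\ge4$, we have $\lfloor n/3\rfloor^2\ge(3L/2)^2\ge J$. Place the points on a product grid with $\lfloor n/3\rfloor$ nodes per side. Tensor-product Hermite interpolation prescribes the 2-jets of $\bc$ there freely. We can thus choose any values, any gradients with $\bd^\top\nabla\bc=0$, and any invertible Hessians of $\bd^\top\bc$. This reaches every point of $\mathbb Y^J$.
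\end{proof}

\begin{lemma}\label{normal}
If $L\ge3$ and $\bc\in\V_\C^L$ is generic, then $(1:\bc):\mathbb S\to\mathbb P^L$ is the normalization of its image.
\end{lemma}
\begin{proof}
Three generic sections have no common zero, and the bundle is ample. So the map is a finite morphism. For $u\ne v$ in $\G$, the equation $\bc(u)=\bc(v)$ imposes $L$ conditions. For generic $\bc$, such pairs therefore form a set of dimension at most $4-L\le1$. Hence the map is birational onto its image. Finally, $\mathbb S$ is smooth.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\X'\in\M$ satisfy $\cv(x_i)\subseteq\cv(x_i')$ for all $i$. Let $\F$ be the algebraic closure of the field generated by $\bc$ and the $\bd_i$ with $i\ne i_0$. The entries of $\bd$ are algebraically independent over $\F$.

\textit{Step 1. The subspace of the competitor is generic and defined over $\F$.}
Inequality (\ref{glob}) implies $H-1\ge r$. Let $\mathbf W'$ be the coefficient matrix with rows $\bz$ and $x_i'$, $i\ne i_0$. It lies in the irreducible variety of $(h+H-1)\times P$ matrices of rank at most $L$, which has dimension
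\[
q=hP+r(P-L)+(H-1)L .
\]
Let $\mu$ consist of $\bz$ and the real critical values of the true bands $i\ne i_0$. Lemma \ref{rank}, applied to these bands, gives $\td(\mu)=q-\nu$. Moreover, $\mu$ is algebraic over $\mathbf W'$ and has entries in $\F$.

If $h\ge1$, it follows that $\td(\mathbf W')=q$. So $\mathbf W'$ is generic and algebraic over $\mu$.

Let $h=0$. If all frequencies occurring in $\mathbf W'$ lay on one line through the origin, then $\td(\mathbf W')\le q-L(P-n)<q-2$, which is impossible. So $\mathbf W'$ has two nonzero coefficients at linearly independent frequencies. Translate $\X'$ by an element of $\G$ to make both equal to one. This keeps its complex critical values. A further generic translation would raise $\td(\mathbf W')$ by two, so $\td(\mathbf W')\le q-2$. Equality follows. Thus $\mathbf W'$ is algebraic over $\mu$, and a translate of it is generic.

In both cases, let $\bc'$ be the first $L$ rows of $\mathbf W'$. It has coefficients in $\F$, and up to a translation it is generic in $\V_\C^L$. So its components are good and linearly independent, Lemma \ref{normal} applies to it, and its span contains every band of $\X'$.

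\textit{Step 2. Differentiation in the spare band.}
Write $x'_{i_0}=\bd'^\top\bc'$. Extend the commuting derivations $\delta_l=\partial/\partial d_l$ over $\F$ to $\overline{\F(\bd)}$. Differentiating $\phi_j=\bd^\top\bc(u_j)$ and $\nabla x(u_j)=0$ gives
\begin{equation}\label{der}
(\delta_l\phi_j)_l=\bv_j,\qquad(\delta_l\delta_{l'}\phi_j)_{l,l'}=\bA_j .
\end{equation}
By Lemma \ref{jets}, $\bv_1,\dots,\bv_L$ is a basis. So $\phi_1,\dots,\phi_L$ are algebraically independent over $\F$. They are algebraic over $\F(\bd')$. Hence $\bd'$ is generic over $\F$, and $\overline{\F(\bd')}=\overline{\F(\bd)}$.

The span of $\bc'$ contains a good polynomial, so its generic member $x'_{i_0}$ is good. Thus $\phi_j=\bd'^\top\bc'(u_j')$ for critical points $u_j'$ of $x'_{i_0}$ with coordinates in $\overline{\F(\bd)}$. Differentiating this identity gives
\begin{equation}\label{first}
\bc(u_j)=\bT\bc'(u_j'),\qquad\bT:=(\delta_ld'_k)_{l,k}.
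\end{equation}
The matrix $\bT$ is invertible, because the $\bv_j$ span $\C^L$. Define a linear map from $\C^L$ to the symmetric matrices by
\[
Q(\bv)=\sum_k(\bT^{-1}\bv)_k\,(\delta_l\delta_{l'}d'_k)_{l,l'} .
\]
Differentiating (\ref{first}) shows that the columns of $\bA_j-Q(\bv_j)$ lie in the range of $\bT\nabla\bc'(u_j')$. Hence
\begin{equation}\label{second}
\rank(\bA_j-Q(\bv_j))\le2,\qquad j=1,\dots,J .
\end{equation}

\textit{Step 3. The map $Q$ vanishes.}
Let $\mathbb K$ be the algebraic closure of the field generated by $\bd$ and the first $L$ pairs $(\bv_j,\bA_j)$. Over $\mathbb K$, the map $Q$ is determined by the $L$ matrices $\bA_j-Q(\bv_j)$ with $j\le L$. Symmetric matrices of rank at most two form a variety of dimension $2L-1$. So $Q$ has transcendence degree at most $L(2L-1)$ over $\mathbb K$.

There remain $L(2L-1)+1$ pairs. By Lemmas \ref{jets} and \ref{pigeon}, applied to the $3\times3$ minors in (\ref{second}),
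\[
\rank(\bA-Q(\bv))\le2\qquad\text{for all }(\bv,\bA)\in\mathbb Y .
\]
Taking $\bA=0$ gives $\rank Q(\bv)\le2$. Suppose that this rank is $s\in\{1,2\}$. The space $\{\ba:\ba^\top\bd=0\}$ has dimension $L-1\ge3$. So it contains a subspace of dimension $3-s$ that meets the range of $Q(\bv)$ trivially. A symmetric $\bA$ with that range gives $\rank(\bA-Q(\bv))=3$, a contradiction. Hence $Q=0$. All the derivations kill $\bT$, so $\bT$ has entries in $\F$.

\textit{Step 4. The two subspaces agree.}
Since $\rank\bA_1=2$, (\ref{der}) shows that $\bc(u_1)$ has transcendence degree two over $\F$. It is therefore a generic point of the irreducible surface $\overline{\bc(\G)}$. By (\ref{first}) it lies on the irreducible surface $\overline{\bT\bc'(\G)}$, which is also defined over $\F$. So the two surfaces coincide.

By Lemma \ref{normal} and the uniqueness of normalization, $(1:\bT\bc')=(1:\bc)\circ\gamma$ for an automorphism $\gamma$ of $\mathbb S$. The section $1$ vanishes exactly on $\mathbb S\setminus\G$, so $\gamma$ preserves $\G$. Every automorphism of $\mathbb S$ is a pair of M\"obius maps, possibly followed by the exchange of the factors. Hence $\gamma$ is given by $\zeta_a\mapsto s_a\zeta_a^{\pm1}$, up to that exchange. Also $\spn(\bc')=\U\circ\gamma$.

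Let $h\ge1$. Then $c_1=z_1=\sum_la_l\,c_l\circ\gamma$ for some $\ba\in\C^L$. For fixed $(\ba,\gamma)$, this is a linear system for $\bc$. If $a_l\ne0$ for some $l\ne1$, the system has rank $P$. Otherwise the constant term gives $a_1=1$. If then $\gamma\ne\mathrm{id}$, the system has rank at least $n$: a nontrivial symmetry moves at least $P-n$ frequencies, and a nontrivial translation rescales at least $n$ monomials. But $\bc$ is generic and $(\ba,\gamma)$ has only $L+2<n$ parameters. So $\gamma=\mathrm{id}$.

\textit{Step 5. The bands agree.}
Every $x_i'\circ\gamma^{-1}$ lies in $\U_\C$ and shares $J_i\ge L+1$ critical values with $x_i$. Lemma \ref{single}(b) gives $\X'=\X\circ\gamma$. This finishes the case $h\ge1$.

For $h=0$, absorb the translation of Step 1 into $\gamma$. Both cubes are real, so their coefficients at $k$ and $-k$ have equal moduli. This forces $|s_1|=|s_2|=1$, and $\X'$ is equivalent to $\X$.
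\end{proof}

\begin{proof}[Proof of Corollary \ref{blind}]
Theorem \ref{main}(c) with $h=0$ gives $b'*\X'=(b*\X^0)\circ\gamma$. In Fourier coefficients,
\[
\hat x_i'(k)=\lambda(k)\,\hat x_i^0(\mathbf Ok),
\]
where $\mathbf O$ is a symmetry of the square, $\lambda$ never vanishes, and $\lambda(0)=1$. The cube $\X'$ has rank $L$, so its span contains $\bz^0$. Hence $\hat c_l^0(k)=\lambda(k)\,\ba_l^\top\hat\bc^0(\mathbf Ok)$ for $l=1,2$ and nonzero vectors $\ba_1,\ba_2$. Eliminating $\lambda$ gives
\[
\hat c_1^0(k)\,\ba_2^\top\hat\bc^0(\mathbf Ok)=\hat c_2^0(k)\,\ba_1^\top\hat\bc^0(\mathbf Ok)\qquad\text{for all }k .
\]
If $\mathbf O\ne\mathbf I$, there are more than $2L$ disjoint pairs $\{k,\mathbf Ok\}$ of distinct frequencies. Lemma \ref{pigeon} then gives $v_1\ba_2^\top\mathbf w=v_2\ba_1^\top\mathbf w$ for all $\bv,\mathbf w\in\C^L$, which is impossible. So $\mathbf O=\mathbf I$, and the same lemma gives $v_1\ba_2^\top\bv=v_2\ba_1^\top\bv$ for all $\bv$. Hence $\ba_1^\top\bv=tv_1$ for a scalar $t$. Thus $\lambda$ is constant, and so $\lambda\equiv1$.
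\end{proof}

\section{The Proofs of Theorems \ref{stab} and \ref{rate}}
For two cubes define
\[
\Delta(\tilde\X,\X')=\max_i\Big\{\max_{t\in\cv(\tilde x_i)}\operatorname{dist}(t,\cv(x_i'))+(\|x_i'\|_\infty-\|\tilde x_i\|_\infty)_+\Big\}.
\]
This depends on $\tilde\X$ only through its critical values, because $\|\tilde x_i\|_\infty$ is the largest of their moduli.

\begin{lemma}\label{inv}
Under the hypothesis of Theorem \ref{stab}, there is $C$ such that $\|\X'-\tilde\X\|\le C\Delta(\tilde\X,\X')$ for all $\X'\in\M$ and all $\tilde\X\in\M$ near $\X$.
\end{lemma}
\begin{proof}
Otherwise there are $\tilde\X_j\to\X$ and $\X_j'\neq\tilde\X_j$ with $\Delta(\tilde\X_j,\X_j')=o(\|\X_j'-\tilde\X_j\|)$. The second term of $\Delta$ forces $\X_j'$ to be bounded. So $\Delta\to0$, and we may assume that $\X_j'\to\X'\in\M$. Limits of critical points are critical points, so $\cv(x_i)\subseteq\cv(x_i')$. Theorem \ref{main}(c) gives $\X'=\X$.

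Both sequences thus tend to $\X$. Its critical values are distinct within each band, so eventually $\Delta(\tilde\X_j,\X_j')\ge\|\Phi(\tilde\X_j)-\Phi(\X_j')\|_\infty$. By Lemma \ref{rank}, $\Phi$ is an immersion at $\X$, hence bi-Lipschitz near $\X$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
By (\ref{model}) we may replace $y_i$ by $x_i$ in (\ref{lip}). Suppose that $\|x_i'\circ\tau_i'-x_i\|_\infty\le\varepsilon$ for all $i$. If $2\varepsilon$ is below the least gap between critical values of a band, Lemma \ref{top} gives $\Delta(\X,\X')\le2\varepsilon$, and Lemma \ref{inv} applies. For larger $\varepsilon$, use $\|\X'-\X\|\le2\|\X\|+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $w=m^{-1/(\beta+2)}$, so that $\delta_m=w^{\beta+1}=(mw)^{-1}$.

(a) We estimate the critical values in two stages, as is common for the maximum of a regression function \cite{BGZ}. Fix a band $y=x\circ\psi$, where $\psi=\tau^{-1}$ also has bounded $C^\beta$ norm. All constants below are uniform over the warps and over a small neighborhood of $\X$. The gradient $\nabla y$ is Lipschitz, the critical points of $y$ are separated, and $|\nabla y|$ is at least a constant times the distance to them.

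Split the samples like a checkerboard. On the first half, fit affine functions on cells of side about $m^{-1/3}$. Their slopes estimate $\nabla y$ with uniform error $O_{\mathbb P}(m^{-1/3}\sqrt{\log m})$. Consider the set where the estimate has length at most $m^{-0.3}$. With probability tending to one, it contains all critical points and lies within $O(m^{-0.3})=o(w)$ of them. A maximal $w$-separated subset of it then has exactly one point within $o(w)$ of each critical point $p_0$.

By Taylor's theorem, $\psi(p_0+t)=\psi(p_0)+\Theta(t)+O(|t|^\beta)$ for a polynomial $\Theta$ with $\Theta(0)=0$. Since $\nabla x=O(|t|)$ near $\psi(p_0)$, the remainder changes $y$ by only $O(|t|^{\beta+1})$. Hence, for $|v|\le2$,
\[
y(p_0+wv)=y(p_0)+w^2\Pi(v)+O(w^{\beta+1}).
\]
Here $\Pi$ is a polynomial of degree at most $\lceil\beta\rceil$ with no constant or linear term. Its quadratic part is uniformly nondegenerate, and its higher coefficients are $O(w)$.

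Using the second half of the samples, fit a polynomial of that degree by least squares on the disc of radius $w$ about the selected point. In the variable $v$, the normalized Gram matrix converges to a positive definite limit. So the coefficient errors are $O_{\mathbb P}(w^{\beta+1}+(mw)^{-1})=O_{\mathbb P}(\delta_m)=o_{\mathbb P}(w^2)$. With probability tending to one, the fit has a unique critical point in the disc. Its value there is $y(p_0)+O_{\mathbb P}(\delta_m)$.

Finally, insert the estimated critical values into the first argument of $\Delta$, and let $\hat\X$ minimize the result over $\M$ to within $1/m$. The true cube $\tilde\X$ achieves the value $O_{\mathbb P}(\delta_m)$. By the triangle inequality, $\Delta(\tilde\X,\hat\X)=O_{\mathbb P}(\delta_m)$. Lemma \ref{inv} proves (a).

(b) Put $\delta=\epsilon\delta_m$ with $\epsilon>0$ small and fixed. For each band $x$, take a smooth cutoff $\chi$ that vanishes within distance $w$ of the critical points, equals one beyond distance $2w$, and has derivatives of order $j$ of size $O(w^{-j})$. Let $\psi(p)$ be the point reached from $p$ by following the field $\nabla x/|\nabla x|^2$ for time $\delta\chi(p)x(p)$. Then
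\[
x\circ\psi=(1+\delta\chi)x .
\]
At distance $\varrho\ge w$ from the critical points, rescale space by $\varrho$ and time by $\varrho^2$. The field then has bounded derivatives of all orders. The flow time and all its derivatives are $O(\delta\varrho^{-2})=o(1)$. Therefore the derivatives of order $j$ of $\psi-\mathrm{id}$ are $O(\delta\varrho^{-1-j})=O(\epsilon w^{\beta-j})$. Interpolation gives $\|\psi-\mathrm{id}\|_{C^\beta}=O(\epsilon)$, so $\psi^{-1}\in\mathbb W$ for small $\epsilon$.

Compare the cube $\X$ under these warps with the unwarped cube $(1+\delta)\X\in\M$. The means of the observations differ by $O(\delta)$ at $O(m^2w^2)$ samples and agree elsewhere. The Kullback--Leibler divergence is thus $O(m^2w^2\delta^2)=O(\epsilon^2)$. For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/2$. So under one of the two hypotheses, any estimator has error at least $\delta\|\X\|/2$ with probability at least $1/4$.
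\end{proof}

\section{The Proof of Theorem \ref{gauss}}
The pair $(\bc,\bD)$ is almost surely generic. By Theorem \ref{main}(a) and (c), it suffices to show that $J_i/P\to\kappa$ in probability. Each $x_i$ has the law of a nonzero multiple of $c_1$, so we consider the number $J$ of critical points of $c_1$. We follow the local averaging method of \cite{NS}.

Rescale $\T$ to have side $n$, and let $\mathbf g_n$ be the gradient of $c_1$. Its spectral measure is supported in $[-\pi,\pi]^2$, and it converges weakly to that of $\mathbf g$ by convergence of Riemann sums. So the covariances converge locally uniformly with all derivatives, and $\mathbf g_n\to\mathbf g$ in law in $C^1$ on compact sets.

For a smooth stationary Gaussian gradient field with nondegenerate one-point law, the Kac--Rice formula \cite{AW} gives the mean number of nondegenerate zeros per unit area as the right side of (\ref{kappa}). Hence $\mathbb EJ/P\to\kappa$.

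Let $Z_\ell(\cdot)$ count the nondegenerate zeros in the open square $(0,\ell)^2$. For $n>\ell$, the ratio $J/P$ is the average of $Z_\ell/\ell^2$ over all translates of $\mathbf g_n$. The count $Z_\ell$ is lower semicontinuous in $C^1$. Jensen's inequality and the portmanteau theorem therefore give
\[
\limsup_{n\to\infty}\mathbb E(\kappa-J/P)_+\le\limsup_{n\to\infty}\mathbb E(\kappa-Z_\ell(\mathbf g_n)/\ell^2)_+\le\mathbb E(\kappa-Z_\ell(\mathbf g)/\ell^2)_+ .
\]
The field $\mathbf g$ has a spectral density, so it is mixing. By the ergodic theorem, the right side tends to zero as $\ell\to\infty$. Together with $\mathbb EJ/P\to\kappa$, this gives $\mathbb E|J/P-\kappa|\to0$. \qed

\end{document}
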